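\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Sketches of Stochastic Valuation Functions\\ with Supports Independent of the Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic valuation function assigns to a set of items the expected value of a function of their independent outcomes. For monotone, weakly homogeneous functions that are subadditive or submodular, Vojnovi\'c and Wang showed that $O(k\log k)$ atoms per item preserve the values of sets of size at most $k$ up to a constant factor. We give a randomized item-by-item discretization whose support size depends neither on the set size nor on the number of items. For fixed $\epsilon$, it preserves the value of any given set within a factor $1\pm\epsilon$ with probability at least $1-e^{-L}$. It uses $O(\log L)$ atoms for monotone submodular functions, $O(\sqrt L)$ atoms for monotone subadditive functions, and $O(L)$ atoms for complement-free functions of arbitrary outcomes, such as vectors or sets. All three rates are optimal, and no deterministic discretization has a support size independent of the set size. No homogeneity is needed. As a special case, $O(\log k)$ atoms give, with probability one on all sets of size at most $k$, a factor $1+\epsilon$ for submodular functions and $2+\epsilon$ for subadditive functions.
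\end{abstract}

\section{Introduction}

A platform that assembles a team of freelancers, a slate of recommendations or a list of advertisements must put a value on a set whose members perform unpredictably. This value is seldom the sum of the individual performances, so their means do not determine it. Keeping a full distribution for every item can be expensive, especially when an outcome is a vector of skills or a set of users reached. This raises the question of how much of each distribution has to be kept.

Let $\Omega=\{1,\ldots,n\}$ be a set of items with independent outcomes $X_i\sim P_i$, and let
\[
u(S)=\E[f(X_S)],\qquad S\subseteq\Omega,
\]
where $X_S$ keeps the outcomes of the items in $S$ and sets the others to $0$. We want to replace each $P_i$ by a distribution $Q_i$ with few atoms, so that $v(S)=\E[f(Y_S)]$, with independent $Y_i\sim Q_i$, approximates $u(S)$ multiplicatively.

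The main result of \citet[Theorem~3.1 and Corollary~3.1]{VW} concerns monotone functions on $\R_+^n$ that are subadditive or submodular and satisfy $\theta f(x)/\eta\le f(\theta x)\le\theta^d f(x)$ for $\theta\in[0,1]$. If the $P_i$ have no large atoms, it gives supports of size $O(d^{-1}k\log k)$ and a factor approaching $4\eta$ on sets of size at most $k$.

We show that the set size can be removed from this result. Our algorithm cuts each distribution into quantile strata and replaces some or all of them by random pairs of atoms. Its support size is governed by a confidence parameter $L$: each set, however large, is misvalued with probability at most $e^{-L}$. Table~\ref{tab} gives the support sizes, all of which we prove optimal.

\begin{table}[h]
\centering
\caption{Optimal support size for a fixed factor $\alpha$ and failure probability $e^{-L}$ per set.}
\label{tab}
\begin{tabular}{lll}
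\hline
Valuation function & Factor & Atoms per item\\
\hline
monotone submodular on $\R_+^n$ & $\alpha>1$ & $\Theta(\log L)$\\
monotone subadditive on $\R_+^n$ & $\alpha>2$ & $\Theta(\log L)$\\
monotone subadditive on $\R_+^n$ & $1<\alpha<2$ & $\Theta(\sqrt L)$\\
complement-free, arbitrary outcomes & $\alpha>1$ & $\Theta(L)$\\
\hline
\end{tabular}
\end{table}

In the first two rows the failure probability is doubly exponentially small in the support size. Thus $O(\log\log|\F|)$ atoms serve an entire family $\F$ of sets, which the algorithm need not know. In these two rows, sets of size at most $L$ are never misvalued. Taking $L=k$ therefore gives the constant-factor guarantee of \citet{VW} with a better factor, smaller supports and fewer assumptions. For larger sets the guarantee is probabilistic, and we show that this cannot be avoided if the support is to stay bounded.

\subsection{Related Work}

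Sketching of general set functions goes back to \citet{GHIM}, who approximate a monotone submodular function everywhere within $O(\sqrt n\log n)$. \citet{BH} proved a polynomial lower bound on the factor, and \citet{BDF} treated subadditive functions. In our setting $f$ remains available and only the distributions are compressed, which allows factors close to one.

For stochastic valuations, \citet{KR} selected teams using one test score per item. \citet{SVY} obtained an $O(\log k)$-factor sketch from $k$ scores per item, under an extended diminishing returns condition. \citet{MNPR} and \citet{Liu} use discretizations in approximation schemes for expected order statistics. The closest work is \citet{VW}. We use their model, in which an item is processed using only its own distribution and its stand-alone value, and we borrow their idea of preserving the conditional mean of this value in the upper tail. They also give variants for certain concave functions and for large atoms. All their support bounds grow at least linearly in $k$.

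Replacing each $P_i$ by an empirical distribution turns $v(S)$ into a multi-sample U-statistic \citep{Hoe}, also called a product-form estimator \citep{KCJ}. For bounded $f$, Hoeffding's argument gives an additive error bound with $O(L)$ atoms. It gives no relative guarantee under a first moment assumption, since a sample may miss the outcomes that carry the value. \citet{GHTZ} prove uniform additive guarantees for product empirical distributions, with sample sizes that grow with the dimension. Submodular sparsification selects joint outcomes instead: the result of \citet{Bao} keeps $O(\epsilon^{-2}nk\log n)$ of them for sets of size at most $k$.

Several of our tools are classical. The mean-preserving two-point decomposition is the one used in Skorokhod's embedding \citep[see][]{Dur}. The stopping argument in Lemma~\ref{lem:trunc} follows \citet{HJ}. The induction in Lemma~\ref{lem:mgf} is modelled on the tensorization of hypercontractive inequalities \citep{Bon}. The random-subset inequalities in Lemma~\ref{lem:round} appear in \citet{Fei} and \citet{FMV}. Quantile resolution proportional to $\sqrt{t(1-t)}$ is used by \citet{GHTZ} and in the $t$-digest of \citet{DE}. The main new ingredient is Lemma~\ref{lem:mgf}. It shows that for bounded monotone functions of any number of variables, $s$ stratified atoms per variable satisfy the exponential moment bound of $\Omega(s^2)$ independent samples.

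\subsection{Organization of the Paper}

Section~\ref{sec:problem} sets out the model and the function classes. Section~\ref{sec:alg} contains the algorithm, its guarantees and the matching lower bounds. Section~\ref{sec:opt} draws consequences for optimization and for adaptive queries, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

Item $i$ has an outcome $X_i\sim P_i$ in a standard Borel space $\mathcal X_i$ with a distinguished neutral element $0$. The outcomes are independent, and $f:\prod_i\mathcal X_i\to\R_+$ is measurable. The vector $x_S$ agrees with $x$ on $S$ and is $0$ elsewhere. The \emph{score} of an outcome is its stand-alone value,
\[
\ell_i(x_i)=f(x_{\{i\}}).
\]
Our only assumption on the distributions is $\E[\ell_i(X_i)]<\infty$. We write $\mu h=\int h\,d\mu$ and $\F_k=\{S\subseteq\Omega:|S|\le k\}$.

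We call $v$ an \emph{$\alpha$-sketch} of $u$ on $\F\subseteq2^\Omega$ if, for some normalizing constant $c>0$,
\begin{equation}\label{eq:sketch}
c\,v(S)\le u(S)\le\alpha c\,v(S)
\end{equation}
for all $S\in\F$. A \emph{discretization rule} computes $Q_i$ from $P_i$, $\ell_i$ and random bits that are independent across items. Its \emph{support size} is the largest number of atoms it can output. Once the $Q_i$ are drawn, $v(S)=\E[f(Y_S)\mid Q_1,\ldots,Q_n]$ is a fixed set function.

\begin{definition}
A rule is \emph{$(\alpha,L)$-accurate} for a class of functions if there is $c>0$ such that, for every instance with $f$ in the class and every $S\subseteq\Omega$, inequality \eqref{eq:sketch} holds with probability at least $1-e^{-L}$.
\end{definition}

\subsection{Background on Function Classes}

We call $f$ \emph{complement-free} if, for all $x$ and all $A,B\subseteq\Omega$,
\begin{equation}\label{eq:cf}
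f(x_A)\le f(x_{A\cup B})\le f(x_A)+f(x_B).
\end{equation}
This condition requires no order on the outcomes. Examples are the size of a union of random sets, the team value $\sum_r\max_i x_{ir}$ for non-negative skill vectors, and any monotone norm of a sum of non-negative vectors.

We call $f$ \emph{ordered} if it is complement-free, every $\mathcal X_i$ is $\R_+$, and $f$ is monotone, that is, non-decreasing in each coordinate.

A function on $\R_+^n$ is \emph{subadditive} if $f(x+y)\le f(x)+f(y)$, and \emph{submodular} if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. A non-negative monotone function with either property satisfies $f(x\vee y)\le f(x)+f(y)$, and so is ordered. In particular, all the functions in the main theorem of \citet{VW} are ordered.

\section{Algorithm and Approximation Guarantees}\label{sec:alg}

\subsection{Algorithm}

We attach to $X_i$ a \emph{rank} $T_i$, uniform on $(0,1)$, such that the score $\ell_i(X_i)$ is a non-increasing function of $T_i$. In general, the rank is the upper quantile position of the score, with ties broken at random. For ordered $f$ we rank by the outcome itself, taking $X_i=q_i(T_i)$ with
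\[
q_i(t)=\inf\{y\ge0:\Pr(X_i>y)\le t\}.
\]
In the analysis we regard the rank as part of the outcome.

The basic step replaces a distribution $\mu$, on which a score $\ell$ has mean $H$, by a \emph{random pair} $R$. Put $D=|\ell-H|$ and draw $Z\sim\mu$. If $\ell(Z)=H$, let $R$ be the point mass $\delta_Z$. Otherwise draw $Z'$ among the outcomes whose score is on the other side of $H$, with $\mu$-density proportional to $D$, and let
\[
R=\frac{D(Z')\,\delta_Z+D(Z)\,\delta_{Z'}}{D(Z)+D(Z')}.
\]

\begin{lemma}\label{lem:pair}
A random pair satisfies $R\ell=\mu\ell$ with probability one, and $\E[Rh]=\mu h$ for every non-negative or bounded measurable $h$.
\end{lemma}

\noindent\textbf{Algorithm 1 (Stratified discretization of item $i$).} The input is a grid $0=t_0<t_1<\cdots<t_J=1$. Each stratum $I_j=(t_{j-1},t_j)$, of length $p_j$, is marked \emph{sampled} or \emph{rounded}.
\begin{enumerate}
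\item Let $P_{ij}$ be the distribution of the outcome given $T_i\in I_j$.
\item For each sampled stratum, independently draw a random pair $R_{ij}$ for $P_{ij}$ and $\ell_i$.
\item For each rounded stratum, let $R_{ij}$ be the point mass at $q_i(t_j)$.
\item Return $Q_i=\sum_jp_jR_{ij}$.
\end{enumerate}

The output has at most $2J$ atoms. If $P_i$ has $N$ outcomes with known scores, the algorithm takes $O(N\log N+J)$ arithmetic and sampling operations.

Given $\epsilon\in(0,1/2]$ and $L\ge1$, set
\[
\kappa=\frac{2^{-16}\epsilon^3}{L+2}.
\]
We have not optimized the constant. We use three grids.
\begin{itemize}
\item The \emph{geometric grid} with ratio $\rho\in[1/2,1)$ has $J=1+\lceil\log_{1/\rho}(1/\kappa)\rceil$ and $t_j=\rho^{J-j}$ for $j\ge1$. The stratum $I_1$ is sampled and the others are rounded.
\item The \emph{quadratic grid} has $J=2r$, where $r=\lceil3/\sqrt\kappa\rceil$, and $t_j=j^2/(2r^2)$ and $t_{2r-j}=1-t_j$ for $0\le j\le r$. All strata are sampled.
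\item The \emph{uniform grid} has $J=\lceil1/\kappa\rceil$ equal strata, all sampled.
\end{itemize}

Call a stratum \emph{narrow} if $p_j\le\kappa$. All sampled strata of the geometric and uniform grids are narrow, as are the two extreme strata of the quadratic grid. Every other stratum of the quadratic grid satisfies
\begin{equation}\label{eq:width}
p_j^2\le\kappa\,t_{j-1}(1-t_j).
\end{equation}
Indeed, for $2\le j\le r$ we have $p_j\le3(j-1)/(2r^2)$, so $p_j^2\le9t_{j-1}/(2r^2)\le\kappa t_{j-1}/2$, and $1-t_j\ge1/2$. The case $j>r$ is symmetric.

\subsection{Approximation Guarantees}

\subsubsection{Sets of Arbitrary Size}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/2]$ and $L\ge1$. In each case below, for every $n$ and every $S\subseteq\Omega$, the output of Algorithm~1 satisfies the stated bounds with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(a)] If $f$ is monotone and submodular, the geometric grid with $\rho=1-\epsilon/2$ has support size $O(\epsilon^{-1}\log(L/\epsilon))$ and gives
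\begin{equation}\label{eq:goal}
(1-\epsilon)u(S)\le v(S)\le(1+\epsilon)u(S).
\end{equation}
\item[(b)] If $f$ is ordered, the geometric grid with $\rho=1/2$ has support size $O(\log(L/\epsilon))$ and gives $\frac12(1-\epsilon)u(S)\le v(S)\le(1+\epsilon)u(S)$.
\item[(c)] If $f$ is ordered, the quadratic grid has support size $O(\epsilon^{-3/2}\sqrt L)$ and gives \eqref{eq:goal}.
\item[(d)] If $f$ is complement-free, the uniform grid has support size $O(\epsilon^{-3}L)$ and gives \eqref{eq:goal}.
\end{enumerate}
In cases (a) and (b), the bounds hold with probability one for all $S$ with $|S|\le L$.
\end{theorem}

For fixed accuracy and confidence, the support size is a constant in all four cases. A union bound, together with the last sentence of the theorem, gives simultaneous guarantees.

\begin{corollary}\label{cor:family}
Let $\emptyset\ne\F\subseteq\F_k$ and $\delta\in(0,1/e]$. With $L=\ln(|\F|/\delta)$, the bounds of Theorem~\ref{thm:main} hold on all of $\F$ with probability at least $1-\delta$. In cases (a) and (b) it suffices to take $L=\min\{k,\ln(|\F|/\delta)\}$.
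\end{corollary}

For example, fix $\epsilon$ and $\delta$. In cases (a) and (b), polynomially many sets of any size need $O(\log\log n)$ atoms per item, and all of $\F_k$ needs $O(\log k)$. For arbitrary outcomes, $O(k\log(en/k))$ atoms suffice for all of $\F_k$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
We split the value into a bounded part and a sum of one-item excesses. We show that sampling changes each part only slightly, and then account for rounding.

Fix $S$ and write $u=u(S)$. Let $\tilde Q_i$ be defined like $Q_i$, but with $P_{ij}$ in place of $R_{ij}$ on every rounded stratum. Let $\tilde v$ be the value of $S$ under the $\tilde Q_i$. In cases (c) and (d) we have $\tilde v=v(S)$. By Lemma~\ref{lem:pair} and independence, $\E[\tilde v]=u$. We first show that
\begin{equation}\label{eq:tilde}
(1-\epsilon/2)u\le\tilde v\le(1+\epsilon)u
\end{equation}
with the probabilities claimed in the theorem. If $u=0$ this holds almost surely, so assume $u>0$.

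The splitting rests on the following lemma, which applies to any product distribution.

\begin{lemma}\label{lem:trunc}
Let $f$ be complement-free, let $Z_i$, $i\in S$, be independent outcomes with integrable scores, and let $M>0$. Put
\[
w=\E[f(Z_S)],\qquad b=\E[\min\{f(Z_S),M\}],\qquad a=\sum_{i\in S}\E[(\ell_i(Z_i)-M)_+].
\]
If $b\le M/4$, then $(1-b/M)(a+b)\le w$ and $(1-6b/M)w\le a+b$.
\end{lemma}

Set $\gamma=\epsilon/32$ and $M=u/\gamma$. Let $a,b$ denote the quantities of the lemma under the $P_i$, and let $\tilde a,\tilde b$ denote them under the $\tilde Q_i$. The next lemma controls the bounded part.

\begin{lemma}\label{lem:mgf}
Let $m=1/(8\kappa)$, $P=\bigotimes_{i\in S}P_i$ and $\tilde Q=\bigotimes_{i\in S}\tilde Q_i$. Let $g$ be measurable, with values in an interval of length one. For the quadratic grid, assume also that $g$ is a function of the ranks that is non-decreasing in all of them or non-increasing in all of them. Then
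\[
\E[\exp(m\,\tilde Qg)]\le(Pe^g)^m.
\]
\end{lemma}

For integer $m$, the right-hand side is exactly what an average of $m$ independent samples of $g$ would give. The quadratic grid attains this bound with $O(\sqrt m)$ atoms.

Apply the lemma to $g=(\lambda/m)\min\{f(x_S),M\}$ with $|\lambda|\le m/M$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Pe^g\le\exp(\lambda b/m+\lambda^2Mu/m^2)$. Hence
\begin{equation}\label{eq:b}
\E[e^{\lambda(\tilde b-b)}]\le\exp(8\lambda^2\kappa Mu)\qquad\text{for }|\lambda|\le\frac1{8\kappa M}.
\end{equation}
The excesses are unbounded, but they obey the same estimate because random pairs preserve the mean score.

\begin{lemma}\label{lem:excess}
Inequality \eqref{eq:b} also holds with $\tilde a-a$ in place of $\tilde b-b$.
\end{lemma}

Markov's inequality with $\lambda=\pm\epsilon/(128\kappa M)$ now shows that
\begin{equation}\label{eq:good}
|\tilde a-a|\le\epsilon u/8\qquad\text{and}\qquad|\tilde b-b|\le\epsilon u/8,
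\end{equation}
except with probability at most
\[
4\exp\Big(-\frac{\epsilon^2u}{2048\,\kappa M}\Big)=4\exp(-2^{-16}\epsilon^3/\kappa)=4e^{-L-2}<e^{-L}.
\]

For the geometric grid and $|S|\le L$, event \eqref{eq:good} has probability one. Indeed, $\tilde Q_i$ and $P_i$ then differ only on $I_1$, so their total variation distance is at most $\kappa$. This gives $|\tilde b-b|\le|S|\kappa M$. Since $\tilde Q_i\ell_i=P_i\ell_i$ and $(\ell_i-M)_+=\ell_i-\min\{\ell_i,M\}$, it also gives $|\tilde a-a|\le|S|\kappa M$. Finally, $L\kappa M\le\epsilon u/8$.

Suppose that \eqref{eq:good} holds. Then $b\le\gamma M$ and $\tilde b\le2\gamma M\le M/4$. Lemma~\ref{lem:trunc} for the $P_i$ gives $(1-6\gamma)u\le a+b\le(1+2\gamma)u$. The same lemma for the $\tilde Q_i$ then gives
\[
(1-2\gamma)(1-6\gamma-\epsilon/4)\,u\le\tilde v\le\frac{1+2\gamma+\epsilon/4}{1-12\gamma}\,u.
\]
For $\gamma=\epsilon/32$ and $\epsilon\le1/2$ this implies \eqref{eq:tilde}, which proves (c) and (d). Cases (a) and (b) follow from \eqref{eq:tilde} and one more lemma.

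\begin{lemma}\label{lem:round}
In cases (a) and (b), $\rho\,\tilde v\le v(S)\le\tilde v$ with probability one.
\end{lemma}

In each case the support size is at most $2J$, which has the stated order. \qed

\subsubsection{Optimality of the Support Sizes}

\begin{theorem}\label{thm:lower}
In each row of Table~\ref{tab}, for fixed $\alpha$ and $L\to\infty$, the least support size of an $(\alpha,L)$-accurate rule has the stated order.
\end{theorem}

The proof uses instances that are hard even when the $Q_i$ are chosen jointly, with full knowledge of $f$ and of all the $P_i$.

\begin{lemma}\label{lem:hard}
Let $s\ge1$ be an integer and $\alpha\ge1$. In each case there is an instance for which no distributions with at most $s$ atoms each give an $\alpha$-sketch on $\F$.
\begin{enumerate}
\item[(i)] $f(x)=\max_ix_i$, $n=2\lceil256\alpha^2\rceil^{6s}$, and $\F=2^\Omega$.
\item[(ii)] $\alpha<2$, $f$ is monotone and subadditive, $n\le C_\alpha s^2$ for a constant $C_\alpha$, and $\F=2^\Omega$.
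\item[(iii)] $\alpha<2$, $f$ is complement-free, and $\F=\F_k$, for any $2\le k\le n/2$ with $s<(2-\alpha)\lfloor\log_2\binom{n-1}{k-1}\rfloor$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
The upper bounds follow from Theorem~\ref{thm:main} with $\epsilon$ small in terms of $\alpha$.

If $n\le L$, then $2^ne^{-L}<1$, so an $(\alpha,L)$-accurate rule outputs an $\alpha$-sketch on $2^\Omega$ with positive probability. If the rule has support size $s$, the instances of Lemma~\ref{lem:hard}(i) and (ii) must therefore have $n>L$ whenever they apply. The maximum is monotone, submodular and subadditive, so (i) gives $s=\Omega(\log L)$ in the first two rows. Part (ii) gives $s=\Omega(\sqrt L)$ in the third.

For the last row, run the rule on the uniform distribution on $\{1,\ldots,2s\}$ with score identically $1$. Some outcome $y\in\{1,\ldots,2s\}$ is missing from the output with probability at least $1/2$. Take $n=\lfloor2\alpha s\rfloor+1$ such items and
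\[
f(x)=\max\{1,|\{i:x_i=y\}|\}.
\]
This function is complement-free and its scores are identically $1$. Since $u(\emptyset)=v(\emptyset)=1$, the constant in \eqref{eq:sketch} satisfies $c\le1$. Now $u(\Omega)\ge n/(2s)>\alpha$, whereas $v(\Omega)=1$ with probability at least $2^{-n}$. Hence $2^{-n}\le e^{-L}$, and so $L\le n\le3\alpha s$. \qed

\paragraph{The role of randomization.}
By Lemma~\ref{lem:hard}(i), a guarantee that holds surely on $\F_k$ needs $\Omega(\log k)$ atoms for any fixed factor, even for the maximum function. A support size independent of $k$ is thus possible only for randomized rules. Part (iii) shows that for arbitrary outcomes, fixed $\alpha\in(1,2)$ and $2\le k\le n/2$, the bound $O(k\log(en/k))$ on $\F_k$ is also optimal.

\section{Using Sketch Value Oracles in Discrete Optimization}\label{sec:opt}

Suppose that \eqref{eq:goal} holds on a family $\F$ of feasible sets. Then a set that maximizes $v$ over $\F$ within a factor $\beta$ maximizes $u$ within $\beta(1+\epsilon)/(1-\epsilon)$. The same is true of a welfare objective when each agent's valuation is sketched.

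In case (a), $v$ is an average of monotone submodular set functions. With $L=k$, the greedy algorithm \citep{NWF} therefore solves best set selection within $e/(e-1)+O(\epsilon)$, compared with about $4\eta\,e/(e-1)$ in \citet{VW}. Smaller feasible families need fewer atoms. If the candidates are the prefixes of $N$ given rankings, then $|\F|\le nN$. For fixed $\epsilon$ and $\delta$, Corollary~\ref{cor:family} then requires only $O(\log\log(nN))$ atoms.

The queries may also depend on earlier answers. Let the oracle report $v(S)$ rounded down to an integer power of $1+\epsilon$, or $0$ if $v(S)=0$.

\begin{corollary}
Suppose that an algorithm accesses the sketch only through $N\ge1$ adaptive calls to this oracle. In cases (a), (c) and (d), with $L=N\ln4+\ln(1/\delta)$, all the queried sets satisfy \eqref{eq:goal} with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Fix the algorithm's own random bits. Since $(1+\epsilon)/(1-\epsilon)\le(1+\epsilon)^3$, at most four answers to a query $S$ are compatible with \eqref{eq:goal}, and they are determined by $u(S)$. Fewer than $4^N$ queries can be reached through such answers, and this family does not depend on the sketch. With probability at least $1-\delta$, all its members satisfy \eqref{eq:goal}. On that event the algorithm never leaves the family.
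\end{proof}

\section{Conclusion}\label{sec:conc}

With randomized discretization, the number of atoms needed to sketch a stochastic valuation function is set by the required confidence, whatever the size of the sets. The optimal dependence on the confidence parameter is logarithmic, square-root or linear, according to the function class and the factor. We have not determined the optimal dependence on $\epsilon$, nor the support size for subadditive functions at the factor exactly $2$. The work is theoretical, and the constants attainable in practice remain to be measured.

\begin{thebibliography}{99}
\small
\bibitem[Badanidiyuru et~al.(2012)]{BDF} A.~Badanidiyuru, S.~Dobzinski, H.~Fu, R.~Kleinberg, N.~Nisan and T.~Roughgarden. Sketching valuation functions. \emph{SODA}, 2012.
\bibitem[Balcan and Harvey(2011)]{BH} M.-F.~Balcan and N.~Harvey. Learning submodular functions. \emph{STOC}, 2011.
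\bibitem[Bao et~al.(2026)]{Bao} Z.~Bao, D.~Cai, X.~Chen, Y.~He and C.~Zhang. Nearly optimal submodular sparsification, with and without cardinality constraints. arXiv:2606.20777, 2026.
\bibitem[Bonami(1970)]{Bon} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\bibitem[Dunning and Ertl(2019)]{DE} T.~Dunning and O.~Ertl. Computing extremely accurate quantiles using $t$-digests. arXiv:1902.04023, 2019.
\bibitem[Durrett(2019)]{Dur} R.~Durrett. \emph{Probability: Theory and Examples}, 5th edition. Cambridge University Press, 2019.
\bibitem[Feige(2009)]{Fei} U.~Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM J. Comput.} 39, 2009.
\bibitem[Feige et~al.(2011)]{FMV} U.~Feige, V.~Mirrokni and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM J. Comput.} 40, 2011.
\bibitem[Goemans et~al.(2009)]{GHIM} M.~Goemans, N.~Harvey, S.~Iwata and V.~Mirrokni. Approximating submodular functions everywhere. \emph{SODA}, 2009.
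\bibitem[Guo et~al.(2021)]{GHTZ} C.~Guo, Z.~Huang, Z.~G.~Tang and X.~Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. \emph{COLT}, 2021.
\bibitem[Hoeffding(1963)]{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ} J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.} 52, 1974.
\bibitem[Kleinberg and Raghu(2018)]{KR} J.~Kleinberg and M.~Raghu. Team performance with test scores. \emph{ACM Trans. Econ. Comput.} 6, 2018.
\bibitem[Kuntz et~al.(2022)]{KCJ} J.~Kuntz, F.~Crucinio and A.~Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Stat. Comput.} 32, 2022.
\bibitem[Liu(2026)]{Liu} Y.~Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.
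\bibitem[Mehta et~al.(2020)]{MNPR} A.~Mehta, U.~Nadav, A.~Psomas and A.~Rubinstein. Hitting the high notes: subset selection for maximizing expected order statistics. \emph{NeurIPS}, 2020.
\bibitem[Nemhauser et~al.(1978)]{NWF} G.~Nemhauser, L.~Wolsey and M.~Fisher. An analysis of approximations for maximizing submodular set functions, I. \emph{Math. Program.} 14, 1978.
\bibitem[Sekar et~al.(2021)]{SVY} S.~Sekar, M.~Vojnovi\'c and S.-Y.~Yun. A test score-based approach to stochastic submodular optimization. \emph{Management Sci.} 67, 2021.
\bibitem[Vojnovi\'c and Wang(2022)]{VW} M.~Vojnovi\'c and Y.~Wang. Sketching stochastic valuation functions. arXiv:2202.00190, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas}

We use two standard bounds for a centered random variable $W$. If $|\lambda W|\le1$, then $\ln\E[e^{\lambda W}]\le\lambda^2\E[W^2]$. If $W$ takes values in an interval of length $\omega$, then $\ln\E[e^{\lambda W}]\le\lambda^2\omega^2/8$ for all $\lambda$ (Hoeffding's lemma).

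We also use the following inequality, for independent $V_i\ge0$, a level $y\ge0$ and a non-decreasing function $\phi\ge0$:
\begin{equation}\label{eq:one}
\E[\phi(\max_iV_i)]\ge\Pr(\max_iV_i\le y)\sum_i\E[\phi(V_i)\ind{V_i>y}].
\end{equation}
It follows by restricting the expectation to the disjoint events on which $V_i$ is the only variable exceeding $y$.

\subsection{Proof of Lemma~\ref{lem:pair}}

The identity $R\ell=H$ follows from the choice of weights. Let $C=\mu(\ell-H)_+=\mu(H-\ell)_+$. On $\{\ell=H\}$ the mean of $R$ agrees with $\mu$, which settles the case $C=0$.

Let $C>0$. A pair $(y,z)$ with $\ell(y)>H>\ell(z)$ can be drawn in either order, so it has density $(D(y)+D(z))/C$ with respect to $\mu\otimes\mu$. It gives $y$ the weight $D(z)/(D(y)+D(z))$. On $\{\ell>H\}$, the mean of $R$ therefore has $\mu$-density $C^{-1}\int_{\ell<H}D\,d\mu=1$. The set $\{\ell<H\}$ is symmetric. \qed

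\subsection{Proof of Lemma~\ref{lem:trunc}}

Relabel $S$ as $\{1,\ldots,k\}$. Write $F=f(Z_S)$, $F_i=f(Z_{\{1,\ldots,i\}})$ and $V_i=\ell_i(Z_i)$. By \eqref{eq:cf}, $w$ is finite and $\max_iV_i\le F$. Since $\Pr(F>M)\le b/M$, inequality \eqref{eq:one} gives
\[
w-b=\E[(F-M)_+]\ge(1-b/M)\,a.
\]
This implies the first claim.

For the second, let $\beta=\Pr(F>M/2)\le2b/M\le1/2$. Inequality \eqref{eq:one} with $y=M/2$ and $\phi(t)=\ind{t>M/2}$ gives $\sum_i\Pr(V_i>M/2)\le2\beta$. The constant $F_0$ is at most $M/2$, because $\beta<1$. On the event $F>M/2$, let $\sigma\ge1$ be the first index with $F_\sigma>M/2$.

On $\{\sigma=i\}$ we have $F_{i-1}\le M/2$ and $F\le F_{i-1}+V_i+f(Z_{\{i+1,\ldots,k\}})$. Hence, on this event,
\[
(F-M)_+\le(V_i-M)_++F_{i-1}\ind{V_i>M/2}+f(Z_{\{i+1,\ldots,k\}}).
\]
Multiply by $\ind{\sigma=i}$, take expectations and sum over $i$. The first terms contribute at most $a$. The second terms contribute at most $2\beta w$, because $F_{i-1}$ is independent of $V_i$ and has mean at most $w$. The third terms contribute at most $\beta w$, because $\{\sigma=i\}$ depends only on $Z_1,\ldots,Z_i$. Thus $w-b\le a+3\beta w\le a+6bw/M$. \qed

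\subsection{Proof of Lemma~\ref{lem:mgf}}

\paragraph{One item.}
We drop the index $i$. Let $h$ take values in an interval of length one, and for the quadratic grid let it be a monotone function of the rank. We prove that
\begin{equation}\label{eq:single}
\E[e^{m\tilde Qh}]\le(Pe^h)^m.
\end{equation}
The difference $\tilde Qh-Ph$ is the sum, over sampled strata, of the independent centered variables $W_j=p_j(R_jh-P_jh)$.

For a narrow stratum, $|mW_j|\le m\kappa\le1$. Jensen's inequality and Lemma~\ref{lem:pair} give
\[
\E[W_j^2]\le p_j^2\,\E\big[R_j\big((h-P_jh)^2\big)\big]\le\kappa p_j\Var_{P_j}(h).
\]
Since $\sum_jp_j\Var_{P_j}(h)\le\Var_P(h)$, the narrow strata contribute at most $m^2\kappa\Var_P(h)$ to $\sum_j\ln\E[e^{mW_j}]$.

The other sampled strata occur only in the quadratic grid, and they satisfy \eqref{eq:width}. Let $\omega_j$ be the oscillation of $h$ on $I_j$. By monotonicity, $|h(t)-h(t')|$ is at least the sum of the $\omega_j$ over the strata lying between $t$ and $t'$. Therefore
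\[
\Var_P(h)=\iint_{t<t'}(h(t)-h(t'))^2\,dt\,dt'\ge\sum_jt_{j-1}(1-t_j)\,\omega_j^2.
\]
By Hoeffding's lemma and \eqref{eq:width}, these strata contribute at most $\sum_jm^2p_j^2\omega_j^2/8\le m^2\kappa\Var_P(h)/8$. As $m\kappa=1/8$, we obtain
\[
\frac1m\ln\E[e^{m\tilde Qh}]\le Ph+\frac9{64}\Var_P(h).
\]

On the other hand, the second derivative of $\theta\mapsto\ln Pe^{\theta h}$ is the variance of $h$ under the distribution with density $e^{\theta h}/Pe^{\theta h}$. For $\theta\in[0,1]$ this density is at least $1/e$, so that variance is at least $\Var_P(h)/e$. Taylor's formula gives $\ln Pe^h\ge Ph+\Var_P(h)/(2e)$. Since $9/64<1/(2e)$, inequality \eqref{eq:single} follows.

\paragraph{Several items.}
Relabel $S$ as $\{1,\ldots,k\}$. For $0\le i\le k$ define
\[
G_i(z_1,\ldots,z_i)=\ln\int e^g\,dP_{i+1}\cdots dP_k,\qquad \Gamma_i=\int G_i\,d\tilde Q_1\cdots d\tilde Q_i.
\]
Then $\Gamma_0=\ln Pe^g$ and $\Gamma_k=\tilde Qg$.

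Condition on $\tilde Q_1,\ldots,\tilde Q_{i-1}$, and let $\nu$ be their product. The function $h(z)=\int G_i(\cdot,z)\,d\nu$ inherits the range and the monotonicity of $g$, and $\Gamma_i=\tilde Q_ih$. By Jensen's inequality,
\[
P_ie^{h-\Gamma_{i-1}}=P_i\exp\Big(\int(G_i-G_{i-1})\,d\nu\Big)\le\int P_ie^{G_i-G_{i-1}}\,d\nu=1.
\]
So \eqref{eq:single} gives $\E[e^{m\Gamma_i}\mid\tilde Q_1,\ldots,\tilde Q_{i-1}]\le e^{m\Gamma_{i-1}}$. Iterating this inequality proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:excess}}

Let $\beta_i=\Pr(\ell_i(X_i)>M)$ and $e_i=\E[\ell_i(X_i)\ind{\ell_i(X_i)>M}]$, so that $M\beta_i\le e_i$. By \eqref{eq:one} and Markov's inequality,
\[
\sum_{i\in S}e_i\le\frac u{1-u/M}\le2u.
\]
The difference $\tilde a-a$ is the sum of the independent centered variables $W_i=(\tilde Q_i-P_i)(\ell_i-M)_+$. It therefore suffices to show that $\ln\E[e^{\lambda W_i}]\le2\lambda^2\kappa Me_i$.

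The score exceeds $M$ at ranks below $\beta_i$, and is at most $M$ at ranks above $\beta_i$. On a stratum that does not contain $\beta_i$, the function $(\ell_i-M)_+$ is thus affine in $\ell_i$, and a random pair integrates it exactly. Hence $W_i=0$ unless $\beta_i$ lies in a sampled stratum $I_j$. In that case
\[
W_i=p_j(R_{ij}-P_{ij})(\ell_i-M)_+=-p_j(R_{ij}-P_{ij})\min\{\ell_i,M\}.
\]
The first expression shows that $\E|W_i|\le2e_i$. The second shows that $W_i$ takes values in an interval of length $p_jM$ containing $0$.

If $I_j$ is narrow, then $|\lambda W_i|\le1$ and $\E[W_i^2]\le2\kappa Me_i$, which gives the required bound. Otherwise \eqref{eq:width} gives $p_j^2\le\kappa t_{j-1}\le\kappa\beta_i$, and Hoeffding's lemma yields $\ln\E[e^{\lambda W_i}]\le\lambda^2\kappa\beta_iM^2/8\le\lambda^2\kappa Me_i/8$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Fix $y\ge0$ and let $\beta=\Pr(X_i>y)$, so that $q_i(t)>y$ exactly when $t<\beta$. If $\beta\le t_1$, then $Q_i$ and $\tilde Q_i$ give the same mass to $(y,\infty)$. If $t_j<\beta\le t_{j+1}$ with $j\ge1$, then $\tilde Q_i$ gives it mass $\beta$, and $Q_i$ gives it mass $t_j=\rho t_{j+1}\ge\rho\beta$. In both cases
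\[
\rho\,\tilde Q_i((y,\infty))\le Q_i((y,\infty))\le\tilde Q_i((y,\infty)).
\]
Let $\tilde Y_i\sim\tilde Q_i$ be independent, and let $A$ contain each item of $S$ independently with probability $\rho$. Stochastic dominance and monotonicity give $\E[f(\tilde Y_A)]\le v(S)\le\tilde v$. It remains to check that $\E[f(x_A)]\ge\rho f(x_S)$ for each fixed $x$.

For $\rho=1/2$, this follows from $f(x_A)+f(x_{S\setminus A})\ge f(x_S)$, since $A$ and $S\setminus A$ have the same distribution. For submodular $f$, label $S$ as $\{1,\ldots,k\}$ and take expectations in
\[
f(x_A)\ge f(0)+\sum_{i\in A}\big(f(x_{\{1,\ldots,i\}})-f(x_{\{1,\ldots,i-1\}})\big).
\]
The right-hand side has mean $(1-\rho)f(0)+\rho f(x_S)$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

\paragraph{Part (i).}
Let $K=\lceil256\alpha^2\rceil$, and let $\Pr(X_i>y)=y^{-2}$ for $y\ge1$. For $|S|=j\ge1$,
\[
\tfrac12\sqrt j\le\sqrt j\,\big(1-(1-1/j)^j\big)\le u(S)\le\int_0^\infty\min\{1,jy^{-2}\}\,dy=2\sqrt j.
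\]
Suppose that the $Q_i$ give an $\alpha$-sketch on $2^\Omega$. After rescaling their atoms, we may assume $v\le u\le\alpha v$. We claim that for every integer $j\ge1$, fewer than $Kj$ items have no atom in
\[
B_j=\big(\sqrt j/(8\alpha),\,4\sqrt{Kj}\,\big].
\]
Suppose instead that $A$ is a set of $Kj$ such items, and put $y=4\sqrt{Kj}\ge2v(A)$. By \eqref{eq:one} and Markov's inequality, $\sum_{i\in A}\E[Y_i\ind{Y_i>y}]\le2v(A)\le y$. Let $S$ consist of the $j$ items of $A$ with the smallest terms in this sum. Then
\[
v(S)\le\frac{\sqrt j}{8\alpha}+\frac yK\le\frac{3\sqrt j}{8\alpha}<\frac{u(S)}\alpha,
\]
a contradiction. This proves the claim.

Now take $j=K^{3r}$ for $r=0,\ldots,2s-1$. The $2s$ intervals $B_j$ are disjoint because $K\ge32\alpha$. For each of them $Kj\le n/2$, so more than half of the items have an atom in it. There are therefore more than $ns$ atoms in total.

\paragraph{Part (ii).}
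Let $k=Cs^2$ for a large integer $C$. Put $\Delta=1/(16s)$ and $\zeta=e^{-k\Delta^2/2}=e^{-C/512}$, and let $\theta_r=r/(8s)$ for $r=1,\ldots,4s$.

There are $4k$ data items, with outcomes $x_i$ uniform on $[0,1]$. There are also $8s$ selector items $(r,\sigma)$, with $\sigma\in\{-1,1\}$, whose outcomes $z_{r,\sigma}$ equal $1$. Define
\[
f(x,z)=1+\max_{r,\sigma}\ \ind{z_{r,\sigma}\ge1}\,\mathbf 1\big\{|\{i:x_i>\theta_r\}|\ge k(1-\theta_r+\sigma\Delta/2)\big\}.
\]
This function is monotone. It is subadditive because its values lie in $[1,2]$.

Suppose that each $Q_i$ has at most $s$ atoms. For a data item, $Q_i((\theta_r,\infty))$ takes at most $s+1\le2s$ values as $r$ varies. Each value is at distance less than $\Delta$ from at most one of the numbers $1-\theta_r$. So at least $2s$ of the $8s$ pairs $(r,\sigma)$ satisfy
\[
\sigma\big(Q_i((\theta_r,\infty))-(1-\theta_r)\big)\ge\Delta.
\]
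By averaging, some pair $(r,\sigma)$ satisfies this inequality for $k$ data items. Let $S$ consist of these $k$ items and the selector $(r,\sigma)$. The estimates below follow from Hoeffding's inequality.

If $\sigma=-1$, then $u(S)\ge2-\zeta$ and $v(S)\le1+\zeta$. Since $u(\emptyset)=v(\emptyset)=1$, an $\alpha$-sketch requires $\alpha\ge(2-\zeta)/(1+\zeta)$.

If $\sigma=1$, let $\pi$ be the mass that the selector's discretized distribution gives to $[1,\infty)$. Then $u(S)\le1+\zeta$ and $v(S)\ge(1-\zeta)(1+\pi)$. Let $S'$ consist of the same selector and all $4k$ data items. Under the true distributions, the count has mean at least $2k$, while the threshold is at most $k$. Hence $u(S')\ge2-e^{-k/2}\ge2-\zeta$, and clearly $v(S')\le1+\pi$. Comparing $u/v$ on $S$ and $S'$ gives $\alpha\ge(2-\zeta)(1-\zeta)/(1+\zeta)$.

For $C$ large in terms of $\alpha<2$, both conclusions are false.

\paragraph{Part (iii).}
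Let $N=\lfloor\log_2\binom{n-1}{k-1}\rfloor$. Choose a surjection $A\mapsto B_A$ from the $(k-1)$-subsets of $\{1,\ldots,n-1\}$ onto the subsets of $\{1,\ldots,N\}$. Items $1,\ldots,n-1$ have outcome $1$, and item $n$ is uniform on $\{1,\ldots,N\}$.

Let $A(x)=\{i<n:x_i\ne0\}$. Set $f(x)=2$ if $|A(x)|\ge k$, or if $|A(x)|=k-1$ and $x_n\in B_{A(x)}$. Set $f(x)=1$ otherwise. Adding items never decreases $f$, and its values lie in $[1,2]$, so $f$ is complement-free.

If $Q_n$ has at most $s$ atoms, choose $A$ so that $B_A$ consists of the elements of $\{1,\ldots,N\}$ that are not atoms of $Q_n$. For $S=A\cup\{n\}$ we have $v(S)=1$ and $u(S)\ge2-s/N>\alpha$. Since $u(\emptyset)=v(\emptyset)=1$, the function $v$ is not an $\alpha$-sketch on $\F_k$. \qed

\end{document}
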